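# Placing the Steiner Points of Bounded Delay Routing Trees Using One Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh, Pyo and Pedram proved that a tree with given sink locations and nonnegative edge lengths can be laid out in the Manhattan plane, with wire elongation allowed, if no sink-to-sink path is shorter than the distance between its ends. This paper gives a self-contained proof of a few lines. The hypothesis is rewritten as an equation satisfied by every sink, and that equation then locates all the other points. The proof uses no feasible regions, intersection lemma or induction. A source with a prescribed location is covered when the hypothesis includes source-to-sink paths. The equation is the McShane–Whitney extension formula in diagonal coordinates. The proof is therefore much simpler than the original, but only slightly more economical than the classical extension argument.

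## Contents

1. Introduction
2. Terminology and Problem Definition
3. Edge-Based Formulation
4. Placement of Steiner Points
5. Conclusion
6. Appendix: Proof of Theorem 3.1

## 1 Introduction

A clock or signal tree should use little wire and reach each sink within a prescribed time window. For a fixed topology and linear delays, Oh, Pyo and Pedram [1] solve this problem with a linear program whose only variables are edge lengths. Their method is valid because the lengths it returns can be realized in the plane. That statement, Theorem 4.1 of [1], is the subject of this paper.

The proof in [1] builds on Deferred Merge Embedding [2]. A tilted rectangle of feasible locations is constructed for each Steiner point from the leaves upward, and is then identified with an intersection of squares centered at sinks. An induction on the relative positions of sides shows that pairwise intersecting tilted rectangles have a common point (the Helly property). A contradiction argument shows that no region is empty, and a downward pass selects the locations.

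Closely related results appeared earlier in facility location. Dearing and Francis [3] split a rectilinear minimax problem with distance constraints into two independent network problems. Francis, Lowe and Ratliff [4] characterize consistent distance constraints on tree networks by shortest-path *separation conditions*, and state that most of their results also hold in the rectilinear plane. The constraints of [1] are conditions of this kind. More recently, Maßberg [5] gave a combinatorial algorithm for the routing problem with upper bounds only.

The theorem can also be read as a Lipschitz extension statement, for which two classical arguments are available (see [6, Section 2]). The first, due to Aronszajn and Panitchpakdi [7], adds one point at a time using the Helly property. The second turns the Manhattan plane into the $\ell_\infty$ plane by a scaled 45 degree rotation (see, e.g., [8]) and applies the formula of McShane [9] and Whitney [10] to each coordinate. Extension into $\ell_\infty$ has been applied to Steiner trees before; see the result of Ovsyannikov in [11, Proposition 3.5].

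The second argument is the simplest known to me, and **both the rotation and the formula used below come from it**. Written directly for a tree, it removes every step of the proof in [1] listed above. Its gain over the general extension argument is small: only adjacent points are compared, so the placement is verified without a triangle inequality in either the tree or the plane. I have not found a proof essentially simpler than McShane's, and I claim no new method.

Section 2 fixes the notation. Section 3 states the theorem and derives the optimality of the linear program. Section 4 gives the placement formula, and Section 5 concludes. The Appendix contains the whole proof of the theorem, which relies on no cited result.

## 2 Terminology and Problem Definition

Let $T$ be a tree on the *points* $s_0,\ldots,s_n$, rooted at the source $s_0$. The sinks are $s_1,\ldots,s_m$, where $m\ge 1$, and the Steiner points are $s_{m+1},\ldots,s_n$. For $k\ge1$, the edge from $s_k$ to its parent has length $e_k\ge 0$. Degrees are arbitrary, and sinks need not be leaves.

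Let $L(i,k)$ be the total length of the path from $s_i$ to $s_k$ in $T$, so that $L(k,k)=0$. The location of $s_k$ is written $(x_k,y_k)$, and

$$dist(s_i,s_k)=|x_i-x_k|+|y_i-y_k|.$$

Let $F$ be the set of indices of the *fixed* points, those whose locations are given. Thus $F=\{1,\ldots,m\}$ if the source is free, and $F=\{0,\ldots,m\}$ otherwise.

**Definition 2.1** *A* valid placement *is a choice of locations for the points that are not fixed such that*

$$dist(s_k,s_p)\le e_k \qquad\text{whenever } s_p \text{ is the parent of } s_k. \tag{1}$$

Strict inequality means that the wire is elongated.

**Definition 2.2** *Given $T$, the fixed locations and bounds $l_i\le u_i$, a* Lower/Upper Bounded routing Tree (LUBT) *consists of edge lengths and a valid placement with*

$$l_i\le L(0,i)\le u_i\qquad i=1,\ldots,m. \tag{2}$$

*Its cost is $e_1+\cdots+e_n$. The LUBT problem is to minimize this cost.*

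## 3 Edge-Based Formulation

### 3.1 Steiner Constraints

**Theorem 3.1** *Nonnegative edge lengths $e_1,\ldots,e_n$ admit a valid placement in the Manhattan plane if and only if they satisfy the Steiner constraints*

$$dist(s_i,s_k)\le L(i,k)\qquad\text{for all } i,k\in F. \tag{3}$$

**Proof** See the Appendix. □

With $F=\{1,\ldots,m\}$, the "if" part is Theorem 4.1 of [1]. Nonnegativity of the lengths is implicit there and is forced by (1).

A fixed source must be included in (3), although [1] lists only pairs of sinks. For example, join a source at $(0,0)$ to a Steiner point by an edge of length 0, and join that point to sinks at $(10,1)$ and $(10,-1)$ by edges of length 1. The constraint between the two sinks holds, but neither sink can be reached from the source.

### 3.2 Optimality of the Formulation

The Edge-Based Formulation (EBF) of [1], with a fixed source treated as above, is the linear program

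$$\text{Min }\sum_{k=1}^n e_k\qquad\text{subject to (2), (3) and } e_1,\ldots,e_n\ge0.$$

Its optimality, Theorem 4.2 of [1], follows directly.

**Theorem 3.2** *For a given topology and linear delays, a LUBT exists if and only if the EBF is feasible. In that case the EBF has an optimal solution, and every optimal solution gives the edge lengths of a minimum cost LUBT.*

**Proof** By Theorem 3.1, the feasible vectors of the EBF are exactly the edge length vectors of LUBTs. The objective equals the cost. It is bounded below by zero, so the linear program attains its minimum whenever it is feasible. □

### 3.3 The Theorem Depends on the Manhattan Plane

The only geometric fact needed for the placement is

$$|a|+|b|=\max\{|a+b|,\ |a-b|\}. \tag{4}$$

It holds because each side is the largest of the four numbers $a+b$, $a-b$, $-a+b$ and $-a-b$.

Some fact of this kind is unavoidable. The theorem fails in the Euclidean plane [1, Section 4.7], and a standard example shows that it also fails for Manhattan distance in three dimensions. The sinks $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$ are pairwise at distance 4, so a star with four edges of length 2 satisfies (3). Wherever its center is placed, each coordinate $t$ contributes $2|t-1|+2|t+1|\ge4$ to the sum of the four distances. That sum is at least 12, while only 8 units of wire are available.

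## 4 Placement of Steiner Points

Each point $s_k$ that is not fixed is placed according to

$$\boxed{\,x_k\pm y_k=\min_{i\in F}\ \bigl\{\,x_i\pm y_i+L(i,k)\,\bigr\}\,} \tag{5}$$

This stands for two equations, one with $+$ on both sides and one with $-$ on both sides. The right sides contain only given data, and the sum and difference of $x_k$ and $y_k$ determine a unique location. The points can therefore be placed independently and in any order.

**Example**

Take sinks $s_1=(0,0)$, $s_2=(4,0)$ and $s_3=(2,4)$. Let $s_4$ be the parent of $s_1$ and $s_2$, and let the free source $s_0$ be the parent of $s_3$ and $s_4$. The lengths $(e_1,e_2,e_3,e_4)=(3,3,4,1)$ satisfy (3) and give every sink delay 4. Equation (5) yields the following locations.

| point | $x+y$ | $x-y$ | location |
|---|---|---|---|
| $s_4$ | $\min\{3,7,11\}=3$ | $\min\{3,7,3\}=3$ | $(3,0)$ |
| $s_0$ | $\min\{4,8,10\}=4$ | $\min\{4,8,2\}=2$ | $(3,1)$ |

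The four edges span distances $3,1,4,1$. The placement is valid, and only the second edge is elongated.

## 5 Conclusion

Under the Steiner constraints, the fixed points already satisfy (5). Imposing the same equation on the other points gives a valid placement in the Manhattan plane. This use of the McShane–Whitney formula replaces both the region construction and the Appendix of [1], and it needs no reduction to Steiner points of degree three.

## References

[1] J. Oh, I. Pyo and M. Pedram, "Constructing Lower and Upper Bounded Delay Routing Trees Using Linear Programming," Technical Report CENG 96-05, University of Southern California, 1996.

[2] K. D. Boese and A. B. Kahng, "Zero-Skew Clock Routing Trees With Minimum Wirelength," *Proc. IEEE International Conference on ASIC*, pp. 1.1.1–1.1.5, 1992.

[3] P. M. Dearing and R. L. Francis, "A Network Flow Solution to a Multifacility Minimax Location Problem Involving Rectilinear Distances," *Transportation Science*, Vol. 8, No. 2, pp. 126–141, 1974.

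[4] R. L. Francis, T. J. Lowe and H. D. Ratliff, "Distance Constraints for Tree Network Multifacility Location Problems," *Operations Research*, Vol. 26, No. 4, pp. 570–596, 1978.

[5] J. Maßberg, "The Rectilinear Steiner Tree Problem with Given Topology and Length Restrictions," arXiv:1412.5010, 2014.

[6] U. Lang, "Injective Hulls of Certain Discrete Metric Spaces and Groups," arXiv:1107.5971, 2011.

[7] N. Aronszajn and P. Panitchpakdi, "Extension of Uniformly Continuous Transformations and Hyperconvex Metric Spaces," *Pacific Journal of Mathematics*, Vol. 6, pp. 405–439, 1956.

[8] D. Eppstein, "Optimally Fast Incremental Manhattan Plane Embedding and Planar Tight Span Construction," arXiv:0909.1866, 2009.

[9] E. J. McShane, "Extension of Range of Functions," *Bulletin of the American Mathematical Society*, Vol. 40, pp. 837–842, 1934.

[10] H. Whitney, "Analytic Extensions of Differentiable Functions Defined in Closed Sets," *Transactions of the American Mathematical Society*, Vol. 36, pp. 63–89, 1934.

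[11] A. O. Ivanov and A. A. Tuzhilin, "Gromov–Hausdorff Distance, Irreducible Correspondences, Steiner Problem, and Minimal Fillings," arXiv:1604.06116, 2016.

## 6 Appendix

**Proof of Theorem 3.1**

*Sufficiency.* Assume (3). For $i,k\in F$ and either choice of sign,

$$(x_k\pm y_k)-(x_i\pm y_i)\ \le\ dist(s_i,s_k)\ \le\ L(i,k),$$

with equality when $i=k$. Hence every fixed point satisfies Equation (5):

$$x_k\pm y_k=\min_{i\in F}\ \{x_i\pm y_i+L(i,k)\}.$$

Define the locations of the other points by this equation. It then holds at every point of $T$.

Let $s_p$ be the parent of $s_k$. The paths from any $s_i$ to $s_k$ and to $s_p$ differ in exactly the edge joining these two points, so $|L(i,k)-L(i,p)|=e_k$. Replacing $k$ by $p$ thus changes each term of the minimum by $e_k$, up or down, and so changes the minimum by at most $e_k$. With $a=x_k-x_p$ and $b=y_k-y_p$, this says that $|a+b|\le e_k$ and $|a-b|\le e_k$. By (4),

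$$dist(s_k,s_p)=|a|+|b|\le e_k.$$

*Necessity.* Given a valid placement and $i,k\in F$, add the inequalities (1) along the path from $s_i$ to $s_k$. The triangle inequality then gives (3). □
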